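\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for the relaxed proximal point algorithm with double inertia for nonconvex equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Tran's convergence theorem for the relaxed proximal point algorithm with two inertial terms, applied to strongly quasiconvex pseudomonotone equilibrium problems. The proof consists of two inequalities, one for the proximal step and one for the extrapolation, whose sum telescopes. It needs no cluster points and no semicontinuity, and it uses only some of the original parameter conditions. A linear rate of convergence follows in a few more lines.

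\medskip
\noindent{\bf Keywords: Equilibrium problem, Strong quasiconvexity, Proximal point algorithms, Two-step inertia, Linear convergence}

\noindent{\bf 2020 MSC classification: 47J25, 65K15, 90C26}
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C\subseteq\R^n$ be nonempty and let $f:C\times C\to\R$ vanish on the diagonal. This paper concerns the equilibrium problem
\begin{equation}
\mbox{find } \hat x\in C \mbox{ such that } f(\hat x,y)\ge 0 \mbox{ for all } y\in C, \tag{EP}
\end{equation}
whose solution set is written $S(C;f)$. The problem goes back to Fan \cite{FAN}. It contains minimization, variational inequalities and Nash equilibria as special cases \cite{BO}.

Proximal methods remain applicable when convexity is replaced by Polyak's strong quasiconvexity \cite{POL2}. Lara \cite{LARA} showed this for minimization, and Iusem and Lara \cite{IL} for pseudomonotone equilibrium problems. Grad, Lara and Marcavillaca \cite{GLM} added relaxation and an inertial term of heavy ball type \cite{POL1}. Tran \cite{TRAN} then allowed the two-step extrapolation
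\[
y_k=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\qquad \beta\le 0\le\theta,
\]
which Iyiola and Shehu \cite{IS} had studied for monotone operators. The main result of \cite{TRAN}, its Theorem~3.7, says that the iterates converge to a solution of (EP).

The argument in \cite{TRAN} is the only one we know for that theorem. It imports from \cite{GLM} two estimates, at least one of which holds at each iteration. An energy with terms of both signs then gives bounded iterates and vanishing increments. Semicontinuity shows that cluster points are solutions, and an Opial-type argument shows that there is only one cluster point.

For at most one inertial term, Despr\'es and Pischke \cite{DP1,DP2}, following \cite{PIS}, have already removed compactness and semicontinuity from the analysis, even in nonlinear spaces. Their rates are sublinear, and in the inertial case they require one of the step size bounds in (C1) below to be uniformly strict. Linear rates are known for the plain proximal point method in strongly quasiconvex minimization \cite{KL}, and for one-step inertial iterations of quasi-contractions \cite{MFP}. These results do not treat a second inertial term.

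\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We replace the two alternative estimates by a single stronger one (Proposition~\ref{prop:step}). As in \cite[Proposition 7]{LARA}, the proximal point $z_k$ is compared with a point on a segment issuing from it. As in the convex theory \cite{QMN}, the Lipschitz-type condition is used to change the first argument of $f$. We make this change \emph{before} using quasiconvexity. The maximum that appears is then zero, so there are no cases to distinguish.
\item We handle the inertia with an energy that is a sum of three squares with fixed coefficients (Lemma~\ref{lem:energy}). Its first term is a two-step version of the shifted iterate familiar from the heavy ball method, see \cite{GFJ}.
\item Adding the two inequalities proves the whole of \cite[Theorem 3.7]{TRAN}, without its hypotheses (A1), (A3) and (C4), and gives a linear rate. The proof quotes no earlier result.
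\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} states the algorithm and proves the theorem. Section~\ref{sec:ex} tests the parameter conditions on two examples, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

The space $\R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A function $g$ on a convex set $C$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
\[
g((1-\mu)x+\mu y)\le\max\{g(x),g(y)\}-\mu(1-\mu)\frac{\gamma}{2}\|x-y\|^2
\]
for all $x,y\in C$ and $\mu\in[0,1]$. A bifunction $f$ is \emph{pseudomonotone} on $C$ if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

We shall use three standard inequalities.

\begin{lem}\label{lem:basic}
For $u,v\in\R^n$, $p,q\ge0$ and $s\in(0,1)$,
\begin{itemize}
\item[(a)] $\|pu+qv\|^2\le(p+q)\big(p\|u\|^2+q\|v\|^2\big)$;
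\item[(b)] $\|u+v\|^2\le\|u\|^2/s+\|v\|^2/(1-s)$;
\item[(c)] $-2\langle u,v\rangle-s\|v\|^2\le\|u\|^2/s$.
\end{itemize}
\end{lem}

\begin{proof}
The right side exceeds the left by $pq\|u-v\|^2$, by $\frac{\|(1-s)u-sv\|^2}{s(1-s)}$ and by $\frac{\|u+sv\|^2}{s}$, respectively.
\end{proof}

\section{The Algorithm and Convergence Analysis}\label{sec:main}

As in \cite{TRAN}, we assume throughout that $C$ is an affine subspace of $\R^n$, that $f(x,x)=0$ on $C$, and that $S(C;f)\neq\emptyset$. That paper places the following hypotheses on $f$.
\begin{itemize}
\item[(A1)] Each function $f(\cdot,y)$ is upper semicontinuous.
\item[(A2)] $f$ is pseudomonotone.
\item[(A3)] $f$ is lower semicontinuous on $C\times C$.
\item[(A4)] The functions $f(x,\cdot)$ are strongly quasiconvex with a common modulus $\gamma>0$.
\item[(A5)] For some $\eta>0$ and all $x,y,z\in C$,
\[
f(x,z)-f(x,y)\le f(y,z)+\eta\big(\|x-y\|^2+\|y-z\|^2\big).
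\]
\end{itemize}

\subsection{The Method}

\begin{algorithm}[H]
\caption{Relaxed proximal point algorithm with double inertia \cite{TRAN}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta\in[0,\frac12)$, $\beta\le0$, $\rho\in[0,1)$, step sizes $\lambda_k>0$, relaxation parameters $\rho_k\in[1-\rho,1+\rho]$ and points $x_{-1},x_0,x_1$. Start with $k=1$.
\State Compute
\begin{align*}
y_k&=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
z_k&\in\operatorname*{argmin}_{x\in C}\Big\{f(y_k,x)+\frac1{2\lambda_k}\|x-y_k\|^2\Big\}.
\end{align*}
\State Stop if $z_k=y_k$.
\State Put $x_{k+1}=(1-\rho_k)y_k+\rho_kz_k$, increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

The results below apply to every run of the algorithm, whichever minimizers are selected. Step 2 presupposes $y_k\in C$, which is automatic when the starting points lie in $C$. For the existence of the minimizers, see \cite[Remark 3.3]{DP2}.

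The parameter conditions of \cite{TRAN} are as follows.

\begin{asm}\label{asm}
Write
\[
a_k=\frac{2-4\eta\lambda_k-\rho_k}{\rho_k},\qquad A_k=\frac{2-\rho_k}{\rho_k}
\]
for the numbers called $\alpha^k_{\min}$ and $\alpha^k_{\max}$ in \cite{TRAN}. For some $\epsilon>0$ and all $k$:
\begin{itemize}
\item[(C1)] $0<\dfrac1{\gamma-8\eta}<\lambda_k<\epsilon\le\dfrac1{4\eta}$;
\item[(C2)] $0<1-\rho\le\rho_k\le1+\rho$ and $0\le\rho\le1-4\eta\epsilon$;
\item[(C3)] $\max\Big\{\dfrac{2\theta}{a_k}-(1-\theta),\ \dfrac{\theta}{1+A_k}-\dfrac{a_k(1-\theta)^2}{(1+\theta)(1+A_k)}\Big\}<\beta\le0$;
\item[(C4)] $(\theta^2+\beta^2)(1-a_k)+\theta(1-2\beta+2A_k-2a_k)-\beta(1-2a_k)-a_k<0$.
\end{itemize}
\end{asm}

\begin{rem}\label{rem:sign}
We have written out the positivity of $\gamma-8\eta$ in (C1). It is tacit in \cite{TRAN}, where (C1) is used in the form $(\gamma-8\eta)\lambda_k\ge1$, and the condition is read in the same way in \cite{DP2}. Example~\ref{ex:sign} shows that the theorem would be false otherwise.
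\end{rem}

\subsection{Convergence Analysis}

Fix $\hat x\in S(C;f)$. The hypotheses and the algorithm are invariant under translations, so \emph{we take $\hat x=0$ throughout this subsection}.

The first inequality says that the relaxed proximal step contracts towards the solution.

\begin{prop}\label{prop:step}
Assume {\rm(A2), (A4), (A5)} and {\rm(C1)}, and let $c=(1-\rho)\eta^2/\gamma^2$. If $z_k=y_k$, then $y_k=0$. Otherwise,
\begin{equation}\label{eq:step}
\|x_{k+1}\|^2-\|y_k\|^2+a_k\|x_{k+1}-y_k\|^2\le-c\|y_k\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $y,z,\lambda$ for $y_k,z_k,\lambda_k$, and put $t=\eta\lambda$. By (C1), $\gamma\lambda\ge1+8t$ and $\eta/\gamma\le t\le1/4$. Let
\[
\mu=\frac1{2-t}\in\Big(\frac12,1\Big),\qquad w=(1-\mu)z\in C.
\]
Since $0$ is a solution, (A2) gives $f(z,0)\le0=f(z,z)$. Hence (A4) gives
\[
f(z,w)\le-\mu(1-\mu)\frac\gamma2\|z\|^2 .
\]
Using the minimality of $z$, then (A5), and then this bound, we get
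\begin{align*}
2\mu\langle z-y,z\rangle-\mu^2\|z\|^2
&=\|z-y\|^2-\|w-y\|^2\\
&\le2\lambda\big(f(y,w)-f(y,z)\big)\\
&\le2\lambda f(z,w)+2t\big(\|z-y\|^2+\mu^2\|z\|^2\big)\\
&\le2t\|z-y\|^2-\big(\mu(1-\mu)\gamma\lambda-2t\mu^2\big)\|z\|^2 .
\end{align*}
Divide by $\mu$ and use $1-\mu=\mu(1-t)$:
\[
2\langle z-y,z\rangle\le(4t-2t^2)\|z-y\|^2-\mu\big[(1-t)\gamma\lambda-1-2t\big]\|z\|^2 .
\]
The bracket is at least $5t-8t^2\ge4t^2$. As $\mu>1/2$ and $\|y\|^2\le2\|z-y\|^2+2\|z\|^2$, it follows that
\begin{equation}\label{eq:angle}
2\langle z-y,z\rangle\le4t\|z-y\|^2-t^2\|y\|^2 .
\end{equation}
If $z=y$, this forces $y=0$. Otherwise $x_{k+1}=y+\rho_k(z-y)$, and \eqref{eq:angle} yields
\begin{align*}
\|x_{k+1}\|^2-\|y\|^2
&=2\rho_k\langle z-y,z\rangle-\rho_k(2-\rho_k)\|z-y\|^2\\
&\le-\rho_kt^2\|y\|^2-\rho_k(2-4t-\rho_k)\|z-y\|^2 .
\end{align*}
The last term is $-a_k\|x_{k+1}-y\|^2$, and $\rho_kt^2\ge c$.
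\end{proof}

The second inequality concerns the extrapolation alone. Put
\[
b=-\beta\ge0,\qquad\sigma=\theta+b,\qquad\delta=\theta-b,\qquad d_k=x_k-x_{k-1},
\]
and define the energy
\[
V_k=\|x_k-\theta x_{k-1}+bx_{k-2}\|^2+(b+\theta\sigma)\|d_k\|^2+b\sigma\|d_{k-1}\|^2\ \ge0 .
\]

\begin{lem}\label{lem:energy}
Suppose that $\sigma<1$. For any sequence $\{x_k\}$, with $y_k=x_k+\theta d_k-bd_{k-1}$,
\begin{equation}\label{eq:energy}
V_{k+1}-V_k\le(1-\delta)\big(\|x_{k+1}\|^2-\|y_k\|^2\big)+\frac{(1+\theta)\sigma}{1-\sigma}\|x_{k+1}-y_k\|^2 .
\end{equation}
\end{lem}

\begin{proof}
For $\sigma=0$ both sides equal $\|x_{k+1}\|^2-\|x_k\|^2$, so let $\sigma>0$. Put $e=y_k-x_k$, $r=x_{k+1}-y_k$ and $u_k=x_k-\theta x_{k-1}+bx_{k-2}$. Then $u_k=y_k-\theta x_k+bx_{k-1}$, so that
\[
d_{k+1}=e+r,\qquad u_{k+1}=u_k+r,\qquad u_k=(1-\delta)y_k+\delta e-bd_k .
\]
Therefore
\begin{align*}
\|u_{k+1}\|^2-\|u_k\|^2&=2\langle r,u_k\rangle+\|r\|^2\\
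&=(1-\delta)\big(\|x_{k+1}\|^2-\|y_k\|^2\big)+\delta\big(\|e+r\|^2-\|e\|^2\big)-2b\langle r,d_k\rangle .
\end{align*}
Adding the increments of the other two terms of the energy gives
\begin{multline*}
V_{k+1}-V_k-(1-\delta)\big(\|x_{k+1}\|^2-\|y_k\|^2\big)
=\theta(1+\sigma)\|e+r\|^2-\delta\|e\|^2\\
-\sigma\big(\theta\|d_k\|^2+b\|d_{k-1}\|^2\big)
+b\big(-2\langle r,d_k\rangle-(1-\sigma)\|d_k\|^2\big).
\end{multline*}
Apply parts (b), (a) and (c) of Lemma~\ref{lem:basic} to the first, third and fourth terms on the right, recalling that $e=\theta d_k+b(-d_{k-1})$. The right side is then at most
\begin{multline*}
\theta(1+\sigma)\Big(\frac{\|e\|^2}{\sigma}+\frac{\|r\|^2}{1-\sigma}\Big)-\delta\|e\|^2-\|e\|^2+\frac{b\|r\|^2}{1-\sigma}\\
=\frac{(1+\theta)\sigma}{1-\sigma}\|r\|^2-\frac{b(1-\sigma)}{\sigma}\|e\|^2 .
\end{multline*}
Dropping the last term proves \eqref{eq:energy}.
\end{proof}

We now add the two inequalities. The result contains \cite[Theorem 3.7]{TRAN}, which assumes (A1), (A3) and (C4) as well.

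\begin{thm}\label{thm:main}
Assume {\rm(A2), (A4), (A5)} and {\rm(C1)--(C3)}. Then either Algorithm~\ref{alg} stops at a point $y_k$ that solves {\rm(EP)}, or the sequence $\{x_k\}$ converges to a solution of {\rm(EP)}.
\end{thm}

\begin{proof}
Proposition~\ref{prop:step} covers a run that stops, so consider an infinite run. By (C1) and (C2), $0<a_k\le A_k$. The second lower bound in (C3), multiplied by $(1+\theta)(1+A_k)$, reads $(1+\theta)(\sigma+A_kb)<a_k(1-\theta)^2$. Thus
\[
0\le(1+\theta)\sigma<a_k\big((1-\theta)^2-b\big).
\]
In particular $b<(1-\theta)^2\le1-\theta$, and so $b^2\le b$. Since $(1-\theta)^2-b^2=(1-\sigma)(1-\delta)$, we obtain
\begin{equation}\label{eq:par}
\delta\le\sigma<1\qquad\mbox{and}\qquad\frac{(1+\theta)\sigma}{1-\sigma}\le(1-\delta)a_k .
\end{equation}
With $\kappa=(1-\delta)c>0$, the inequalities \eqref{eq:energy}, \eqref{eq:par} and \eqref{eq:step} now give
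\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\kappa\|y_k\|^2\qquad(k\ge1).
\end{equation}
Hence $\sum_{k\ge1}\|y_k\|^2\le V_1/\kappa$. By \eqref{eq:step}, $\|x_{k+1}\|\le\|y_k\|\to0$, that is, $x_k\to\hat x$.
\end{proof}

The same descent inequality gives a linear rate.

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, every infinite run satisfies
\[
\|x_{k+1}-\hat x\|^2\le\frac{V_1}{\kappa}\Big(1+\frac\kappa6\Big)^{-\lfloor(k-1)/3\rfloor}\qquad(k\ge1).
\]
\end{cor}

\begin{proof}
Since $\sigma<1$, the Cauchy--Schwarz inequality bounds each of the three terms of $V_k$ by $2(\|x_k\|^2+\|x_{k-1}\|^2+\|x_{k-2}\|^2)$. Three applications of \eqref{eq:descent}, together with $\|x_{j+1}\|\le\|y_j\|$, give
\[
V_k-V_{k+3}\ge\kappa\big(\|x_{k+1}\|^2+\|x_{k+2}\|^2+\|x_{k+3}\|^2\big)\ge\frac\kappa6V_{k+3}.
\]
The claim follows, because \eqref{eq:descent} also shows that $\{V_k\}$ is nonincreasing and that $\kappa\|x_{k+1}\|^2\le V_k$.
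\end{proof}

\begin{rem}
The proofs work unchanged in any real Hilbert space. Of the parameter conditions they need only $\theta\ge0\ge\beta$, $\rho_k\ge1-\rho>0$, the bounds $0<\frac1{\gamma-8\eta}\le\lambda_k\le\frac1{4\eta}$, and \eqref{eq:par}. In the original notation, \eqref{eq:par} says that
\[
\theta-\beta<1\qquad\mbox{and}\qquad(1+\theta)(\theta-\beta)\le a_k\big((1-\theta)^2-\beta^2\big).
\]
For $\beta=0$ this is the usual condition for one-step inertial Krasnoselskii--Mann iterations, see \cite{MFP}.
\end{rem}

\section{Numerical Examples}\label{sec:ex}

The two examples below can be checked by hand and are not needed for the proof. In both, $C=\R$, $f(x,y)=y^2-x^2$, $\theta=\rho=0$, $\rho_k=1$ and $\epsilon=1/(4\eta)$. Hypotheses (A1)--(A5) hold with $\gamma=2$ and any $\eta>0$. The only solution is $0$, and $x_{k+1}=y_k/(1+2\lambda_k)$.

\begin{exm}\label{ex:gap}
Take $\eta=1/40$, $\lambda_k=1$ and $\beta=-0.4$, so that $a_k=0.9$ and $A_k=1$. All of Assumption~\ref{asm} holds: the maximum in (C3) is $-0.45$, and the left side of (C4) is $-1.204$. The proof of \cite[Lemma 3.6]{TRAN} requires the positivity of a coefficient $c_2$, which for $\theta=0$ is
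\[
c_2=\alpha(1+\beta)^2+\beta-\beta^2,\qquad\alpha\in\{a_k,A_k\}.
\]
Here $c_2=0.36\alpha-0.56<0$. That argument, as printed, therefore misses some parameters allowed by its hypotheses. Theorem~\ref{thm:main} covers them. In this example the second inequality of \eqref{eq:par} reads $2/3\le1.26$.
\end{exm}

\begin{exm}\label{ex:sign}
Take $\eta=1$, $\lambda_k=2^{-k-3}$, $\beta=0$ and $x_1=1$. Every requirement of Assumption~\ref{asm} is met except the positivity of $\gamma-8\eta$. The iterates converge to $\prod_{k\ge1}(1+2\lambda_k)^{-1}>0$, which is not a solution. So the sign condition of Remark~\ref{rem:sign} cannot be omitted.
\end{exm}

\section{Conclusion}\label{sec:end}

The convergence of Tran's algorithm follows from a contraction estimate for the proximal step and an energy estimate that holds for arbitrary sequences. Their sum bounds the series of squared distances to the solution, so no analysis of cluster points is required. The convergence is linear; we have not tried to optimize the constant in the rate.

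\end{document}
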